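\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Rt}{\widetilde{R}}
\newcommand{\w}[1]{\mathrm{#1}}
\DeclareMathOperator{\logit}{logit}

\begin{document}

\begin{flushleft}
{\Large\textbf{Exact conditions for the emergence and persistence of cooperation under public reputations, rare errors and rare mutations}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

Indirect reciprocity explains cooperation among strangers by their concern for reputation.
For public binary reputations, the social norms that resist rare mutants are known exactly.
This local criterion does not tell whether a population ever arrives at cooperation, or whether it stays there.
Defection is stable too, and unconditional cooperators can spread by nearly neutral drift.
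Here we address the global question, letting action rules evolve under a fixed, possibly stochastic, third-order assessment rule.
For large populations, rare mutations and vanishing errors, we determine all assessment rules under which evolution can lead from defection to full cooperation without crossing a selection barrier, but must cross one to leave it.
The conditions are explicit, and none of the leading eight satisfies them.
Judging does, for every benefit-to-cost ratio above one, once apologies are accepted with a probability strictly between zero and one.
We then fix a positive implementation error rate and an arbitrary perception error rate.
Whenever discriminators are evolutionarily stable under some assessment rule, we construct one under which they earn at least the average payoff in every mixed population, up to a term proportional to the assessment error.
If assessment errors and mutations are infrequent, discriminators then make up almost all of a large population in the long run.

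\section*{Author summary}

A useful moral code has to get cooperation started, and it has to keep cooperation going.
The second task is harder than it looks.
When everybody has a good reputation, people who help indiscriminately go unnoticed, and their spread opens the door to free riders.
In a standard model with public reputations, rare mistakes and rare innovations, we find all rules of judgment that accomplish both tasks.
They share one feature: a person who helps a wrongdoer is more likely to lose a good reputation than a wrongdoer is to regain one by helping a good person.
Bad reputations then fade among those who discriminate, but spread among those who do not.
We also give a simple rule that favors discrimination when mistakes in action and perception are common.

\section{Introduction}

In indirect reciprocity, people help those who are well regarded, and they are regarded according to whom they help~\cite{nowak1998}.
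A social norm describes both sides of this process, through an action rule and an assessment rule.
The best known norms are the leading eight, L1--L8, which maintain cooperation and resist rare mutants~\cite{ohtsuki2004,ohtsuki2006}.
Murase and Hilbe extended this classification to stochastic norms~\cite{murase2023}, and Pe\~na et al.\ to other social dilemmas~\cite{pena2026}.
Glynatsi, Hilbe and Murase obtained a criterion for evolutionarily stable strategies (ESS) at arbitrary error rates, based on the long-term benefit $\Delta v$ of a good reputation~\cite{glynatsi2025}.
They left mixed populations as an open problem.

Mixed populations decide whether cooperation actually evolves.
Unconditional defection (ALLD) is an ESS under every assessment rule, so cooperation may never get started.
Moreover, the advantage of a fully cooperative ESS over rare unconditional cooperators (ALLC) vanishes with the error rate.
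ALLC may thus drift to fixation and be replaced by ALLD, a cycle already seen in the first simulations~\cite{nowak1998}.

Global analyses have mostly compared three action rules: ALLC, ALLD and the discriminator (DISC)~\cite{panchanathan2003,ohtsuki2007}.
The closest result is due to Sasaki et al.~\cite{sasaki2017}.
Under the Staying norm L7, with implementation errors but no assessment errors, DISC is globally stable among these three.
Finite populations with larger sets of rules have been studied numerically, with results that favor Stern Judging, L6~\cite{santos2016,santos2018}.
In a different model, with overlapping generations and best-response learning, cooperation is the long-run outcome if the benefit exceeds four times the cost~\cite{johnson2001}.
To our knowledge, there is no characterization of the norms under which cooperation both emerges and persists.

In this work, we give such a characterization for public binary reputations.
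It covers all stochastic third-order assessment rules and all sixteen action rules, in the limit of rare mutations, large populations and vanishing errors (Theorem~\ref{thm:ratchet}).
The resulting family contains none of the leading eight, but it is nonempty whenever the benefit exceeds the cost.
Our second result concerns fixed implementation and perception errors, and populations in which many action rules coexist (Theorem~\ref{thm:noise}).
It shows that if implementation errors occur, and assessment errors and mutations are infrequent, making DISC the long-run outcome requires no higher benefit-to-cost ratio than making it an ESS.

Section~\ref{sec:model} describes the model.
Section~\ref{sec:analysis} extends $\Delta v$ to mixed populations and derives both theorems.
Section~\ref{sec:special} applies them to the leading eight and to some new norms.
The longer calculations are in the appendices.

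\begin{table}[t]
\centering
\begin{tabular}{l|cc|cc|cc|cc}
\toprule
 & \multicolumn{2}{c|}{$(G,G)$} & \multicolumn{2}{c|}{$(G,B)$} & \multicolumn{2}{c|}{$(B,G)$} & \multicolumn{2}{c}{$(B,B)$}\\
 & $C$ & $D$ & $C$ & $D$ & $C$ & $D$ & $C$ & $D$\\
\midrule
Notation & & $1-d$ & $1-s$ & $1-j$ & $a$ & $u$ & $e$ & \\
\midrule
L2 (Consistent Standing) & 1&0&0&1&1&0&1&0\\
L3 (Simple Standing) & 1&0&1&1&1&0&1&1\\
L6 (Stern Judging) & 1&0&0&1&1&0&0&1\\
L7 (Staying) & 1&0&1&1&1&0&0&0\\
L8 (Judging) & 1&0&0&1&1&0&0&0\\
\midrule
Slow Judging & 1&0&0&1&$a$&0&0&0\\
Deterministic ratchet & 1&0&0&1&0&0&1&0\\
Wary Staying & 1&0&$1-j$&$1-j$&1&0&0&0\\
\bottomrule
\end{tabular}
\caption{\textbf{Assessment rules used in this paper.}
Each entry is the probability $R(X,Y,A)$ that a donor of reputation $X$ is assessed as good after taking action $A$ toward a recipient of reputation $Y$.}
\label{tab:norms}
\end{table}

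\section{Model}\label{sec:model}

We use the public assessment model of Refs.~\cite{ohtsuki2004,glynatsi2025}.
A randomly chosen donor either cooperates ($C$), paying $c>0$ to give a random recipient $b>c$, or defects ($D$).
Every player has a public reputation, good ($G$) or bad ($B$).
A context $(X,Y)$ lists the reputations of the donor and the recipient.

An action rule $S$ prescribes an action in each context.
We write it as a word, in the order $(G,G)$, $(G,B)$, $(B,G)$, $(B,B)$.
Thus ALLC is CCCC, ALLD is DDDD, and DISC is CDCD.
We put $\chi_S(X,Y)=1$ if $S(X,Y)=C$, and $\chi_S(X,Y)=0$ otherwise.

The assessment rule $R(X,Y,A)\in[0,1]$ is the probability that a donor who takes action $A$ is assessed as good.
It is shared by the whole population and does not evolve.
Six of its entries have the names given in Table~\ref{tab:norms}.
For a good donor, $d$, $j$ and $s$ are the probabilities of being condemned for defection against the good, for justified defection, and for supporting the bad.
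For a bad donor, $a$, $u$ and $e$ are the probabilities of being forgiven after helping the good (an apology), after refusing the good, and after helping the bad.

There are three kinds of errors.
An intended cooperation fails with probability $\mu_e<1$.
A defection is perceived as a cooperation with probability $\epsilon<1$.
An assessment is reversed with probability $\mu\in(0,1/2)$.
An intended cooperation is therefore seen as a cooperation with probability $\alpha=1-\mu_e(1-\epsilon)>\epsilon$.
In terms of intended actions, the effective assessment rule is
\begin{equation}\label{eq:effective}
\begin{aligned}
\Rt(X,Y,C)&=\mu+(1-2\mu)\,[\alpha R(X,Y,C)+(1-\alpha)R(X,Y,D)],\\
\Rt(X,Y,D)&=\mu+(1-2\mu)\,[\epsilon R(X,Y,C)+(1-\epsilon)R(X,Y,D)].
\end{aligned}
\end{equation}
From now on actions are intended actions, and the factor $1-\mu_e$ is absorbed into $b$ and $c$.

Action rules evolve by a Moran process among $N$ players~\cite{nowak2004}.
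We assume that reputations equilibrate quickly.
Specifically, the payoff $\pi_S$ of rule $S$ is its stationary payoff in an infinite population of the same composition.
Fitness is $F(\pi)=F_0+\pi$, with $F_0>c$.
In each step, a player chosen in proportion to fitness produces an offspring, which replaces a uniformly chosen player.
With probability $\nu$ the offspring mutates.
It then draws its rule from a fixed distribution that gives positive weight to all sixteen rules.

As $\nu\to0$, the process reduces to a chain on homogeneous populations~\cite{fudenberg2006}.
In each step of this \emph{rare-mutation chain}, one mutant $S'$ appears among residents $S$ and takes over with probability
\[
\Bigg[\sum_{n=0}^{N-1}\prod_{i=1}^{n}\frac{F(\pi_S(i/N))}{F(\pi_{S'}(i/N))}\Bigg]^{-1}.
\]
Here payoffs are written as functions of the mutants' share $y$.
They are continuous in $y$ by Lemma~\ref{lem:unique} below.
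Hence the fixation probability is $\exp(-N\omega_\mu+o(N))$, where
\begin{equation}\label{eq:barrier}
\omega_\mu(S,S')=\max_{0\le x\le1}\int_0^x\log\frac{F(\pi_S(y))}{F(\pi_{S'}(y))}\,\mathrm{d}y
\end{equation}
is the selection barrier.

For the following definitions, let $\mu_e=\epsilon=0$ and $\mu\to0$.
An action rule is \emph{self-cooperative} if the cooperation rate in its homogeneous population tends to one.
A substitution $S\to S'$ is \emph{free} if $\omega_\mu(S,S')\to0$.
A rule is \emph{reachable} from $S$ if a sequence of zero or more free substitutions leads to it.
A rule is \emph{absorbing} if no other rule is reachable from it.

We call an assessment rule a \emph{ratchet} if there is an action rule $S^*$ with two properties.
\begin{itemize}
\item \emph{Emergence:} $S^*$ is reachable from ALLD.
\item \emph{Persistence:} every rule reachable from $S^*$, including $S^*$ itself, is self-cooperative.
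\end{itemize}
The ratchet is \emph{global} if such an $S^*$ is reachable from every action rule.
The barriers play the role of resistances in the theory of stochastic stability~\cite{young1993}.
Persistence is a relative of robustness against indirect invasions~\cite{vanveelen2012}.

\section{Analysis}\label{sec:analysis}

We first describe reputations and payoffs in mixed populations (Sections~\ref{sec:rep} and~\ref{sec:dv}).
We then pass to vanishing errors (Section~\ref{sec:limit}) and characterize all ratchets (Section~\ref{sec:ratchet}).
Finally, we treat perception and implementation errors (Section~\ref{sec:noise}).

\subsection{Reputation dynamics in mixed populations}\label{sec:rep}

Let $z_S$ be the share of rule $S$, and let $h_S$ be the fraction of its users who are good.
The overall fraction of good players is $h=\sum_S z_Sh_S$.
A bad user of $S$ becomes good, and a good user becomes bad, at the respective rates
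\begin{align*}
U_S(h)&=h\,\Rt(B,G,S(B,G))+(1-h)\,\Rt(B,B,S(B,B)),\\
W_S(h)&=1-h\,\Rt(G,G,S(G,G))-(1-h)\,\Rt(G,B,S(G,B)).
\end{align*}
Therefore
\begin{equation}\label{eq:ode}
\dot h_S=(1-h_S)U_S(h)-h_SW_S(h).
\end{equation}
Put $f_S=U_S/(U_S+W_S)$ and $\bar f=\sum_S z_Sf_S$.
The stationary states are given by $h=\bar f(h)$ and $h_S=f_S(h)$.
Convergence is known for particular norms~\cite{morsky2024}.
It holds in general.

\begin{lemma}\label{lem:unique}
For every assessment rule, every composition $z$ and every $\mu\in(0,1/2)$, Eq.~\eqref{eq:ode} has a unique stationary state.
This state attracts all trajectories and depends continuously on $z$.
\end{lemma}

\begin{proof}
Write $t=x/(1-x)$ and $\logit x=\log t$.
Then
\[
\logit f_S(x)=\log[U_S(0)+U_S(1)t]-\log[W_S(0)+W_S(1)t].
\]
The derivative with respect to $\log t$ is a difference of two numbers in $(0,1)$, so its modulus is less than one.
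Together with the concavity of $x(1-x)$, this gives
\begin{equation}\label{eq:slope}
x(1-x)\,|\bar f'(x)|<\sum_S z_Sf_S(1-f_S)\le\bar f(1-\bar f).
\end{equation}
Thus $\logit\bar f(x)-\logit x$ decreases strictly from $+\infty$ to $-\infty$.
It has one zero $h^*$, which is continuous in $z$.

For a given trajectory, let $\xi=\limsup\max_S|\logit h_S-\logit f_S(h^*)|$ as time tends to infinity.
This is finite, since all rates are at least $\mu$.
The partial derivatives of $\logit h$ with respect to the $\logit h_S$ are nonnegative, and by concavity their sum is at most one.
Hence $\limsup|\logit h-\logit h^*|\le\xi$.
Each $h_S$ relaxes toward $f_S(h)$ at a rate of at least $2\mu$.
Its limit points therefore lie in the image under $f_S$ of the interval $|\logit x-\logit h^*|\le\xi$.
If $\xi>0$, the bound on the derivative gives $\xi<\xi$.
So $\xi=0$.
\end{proof}

\subsection{Long-term benefit of a good reputation in mixed populations}\label{sec:dv}

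A recipient of reputation $Y$ is helped with probability
\[
r_Y=\sum_S z_S\,[h_S\chi_S(G,Y)+(1-h_S)\chi_S(B,Y)].
\]
Let $\rho=r_G-r_B$.
A user of $S$ with reputation $X$ cooperates with probability $k_S(X)=h\chi_S(X,G)+(1-h)\chi_S(X,B)$.
On average, this probability is $k_S=h_Sk_S(G)+(1-h_S)k_S(B)$.
The payoff is
\begin{equation}\label{eq:payoff}
\pi_S=b(r_B+\rho h_S)-ck_S .
\end{equation}
We define
\[
\Delta v_S=\frac{b\rho-c[k_S(G)-k_S(B)]}{U_S+W_S},
\qquad
\delta(X,Y)=\Rt(X,Y,C)-\Rt(X,Y,D).
\]
In a homogeneous population, $\Delta v_S$ is the quantity $\Delta v$ of Ref.~\cite{glynatsi2025}.

Let $p_{S'}(X,Y)$ be the probability that a donor using $S'$ is in context $(X,Y)$.
For example, $p_{S'}(G,B)=h_{S'}(1-h)$.
Stationarity gives
\begin{align*}
(h_{S'}-h_S)(U_S+W_S)&=h_{S'}(W_S-W_{S'})+(1-h_{S'})(U_{S'}-U_S)\\
&=\sum_{X,Y}p_{S'}\,(\chi_{S'}-\chi_S)\,\delta .
\end{align*}
Also, $k_{S'}-k_S=(h_{S'}-h_S)[k_S(G)-k_S(B)]+\sum_{X,Y}p_{S'}(\chi_{S'}-\chi_S)$.
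Substituting into Eq.~\eqref{eq:payoff}, we find that in every population
\begin{equation}\label{eq:identity}
\pi_{S'}-\pi_S=\sum_{X,Y}p_{S'}(X,Y)\,[\chi_{S'}(X,Y)-\chi_S(X,Y)]\,[\delta(X,Y)\Delta v_S-c].
\end{equation}
This is a form of the performance difference identity for Markov decision processes~\cite{kakade2002}.
It extends Theorem~1 of Ref.~\cite{glynatsi2025}.
That theorem says that $S$ is an ESS if and only if, in its homogeneous population,
\begin{equation}\label{eq:ess}
\delta(X,Y)\Delta v_S>c\ \text{ where $S$ cooperates},\qquad
\delta(X,Y)\Delta v_S<c\ \text{ where $S$ defects}.
\end{equation}

\subsection{Free substitutions in the limit of vanishing errors}\label{sec:limit}

In this section and the next, $\mu_e=\epsilon=0$, and $U_S$, $W_S$, $f_S$, $\delta$ denote their limits as $\mu\to0$.
For positive $\mu$ the rates are $\mu+(1-2\mu)U_S$ and $\mu+(1-2\mu)W_S$.
So $f_S=U_S/(U_S+W_S)$ on $(0,1)$, unless both rates vanish identically, in which case $f_S\equiv1/2$.
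The convergence is locally uniform on $(0,1)$.

\begin{lemma}\label{lem:limit}
Fix a composition $z$. As $\mu\to0$, the fraction of good players has a limit $h$.
If $f_S(x)\equiv x$ for all rules present, then $h=1/2$.
Otherwise, $h$ is the unique point of $[0,1]$ such that $\bar f(x)>x$ on $(0,h)$ and $\bar f(x)<x$ on $(h,1)$, and it is continuous at $z$.
For every rule present, $h_S\to f_S(h)$ if $0<h<1$, and $h_S\to h$ otherwise.
\end{lemma}

\begin{proof}
The function $\logit\bar f(x)-\logit x$, with infinite values allowed, is nonincreasing as a limit of decreasing functions.
Since $\bar f$ is rational, this function either vanishes identically or has at most one zero.
In the first case, Eq.~\eqref{eq:slope}, which still holds with weak inequalities, must hold with equality.
Strict concavity gives $f_S(x)\equiv x$ for all rules present.
Then $U_S(1/2)=W_S(1/2)$, so $h=1/2$ for every $\mu$.
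In the second case, a strict inequality between $\bar f(x)$ and $x$ survives small changes of $\mu$ and $z$.
This gives convergence and continuity.
The last claim follows from locally uniform convergence and from $h=\sum_S z_Sh_S$.
\end{proof}

The payoffs of all rules present therefore converge, and by dominated convergence so do the barriers.
From here on we use the limiting payoffs.
A substitution is free if the mutant is never behind for $0<y<1$.
It is not free if the mutant is never ahead on some interval $(0,y_1)$ and is strictly behind on a subinterval.

We call a rule \emph{loyal} if $S(G,G)=C$ and $f_S(x)>x$ on $(0,1)$.
Its homogeneous population has $h=1$ and always cooperates.
We call a rule \emph{null} if $S(B,B)=D$ and $f_S(x)<x$ on $(0,1)$.
Its homogeneous population has $h=0$ and never cooperates.

\begin{lemma}\label{lem:moves}
\begin{enumerate}
\item[(a)] Replacing $C$ by $D$ in a context with $\delta=0$ is a free substitution.
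\item[(b)] $\w{ALLC}\to\w{ALLD}$ and $\w{CCDD}\to\w{ALLD}$ are free.
\item[(c)] If $S$ is loyal, $S'(G,G)=C$, and $f_{S'}(x)\ge x$ on $(0,1)$, then $S\to S'$ is free.
\item[(d)] Every substitution between null rules is free.
\item[(e)] Suppose that $f_S(x)\not\equiv x$, and that the homogeneous population of $S$ satisfies $0<h<1$, $U_S+W_S>0$ and Eq.~\eqref{eq:ess}. Then $S$ is absorbing.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), the two rules have the same reputations and the mutant pays no more.
In (b), $\rho=0$ and the mutant pays nothing.
In (c), all mixtures have $h=1$, and in (d) they have $h=0$.
In both cases the payoffs are equal.

In (e), $f_S(h)=h$ implies $U_S>0$ and $W_S>0$.
A rare mutant with $h_{S'}=1$ must therefore deviate from $S$ when good, and one with $h_{S'}=0$ must deviate when bad.
Any other mutant visits all contexts.
So every mutant deviates in a context of positive probability.
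By Eq.~\eqref{eq:identity} and Lemma~\ref{lem:limit}, it is strictly behind for small $y$.
\end{proof}

\subsection{Conditions for emergence and persistence}\label{sec:ratchet}

Suppose that $R$ is a ratchet, with action rule $S^*$.
We derive necessary conditions in five steps.
Unless both rates vanish identically, $f_S(x)-x$ has the sign of
\[
Q_S(x)=(1-x)U_S(x)-xW_S(x).
\]

First, by Lemma~\ref{lem:moves}(b), neither ALLC nor CCDD is reachable from $S^*$.
In particular, $S^*\ne\w{ALLC}$.
Since $S^*$ is self-cooperative, its population must then have $h=0$ or $h=1$.
After exchanging the labels $G$ and $B$ if necessary, $S^*$ is loyal.
Then $Q_{S^*}(1)\ge0$, which means $R(G,G,C)=1$.
Moreover, $d>0$.
Otherwise, Lemma~\ref{lem:moves}(a) would lead to a rule that has $h=1$ and defects in $(G,G)$.

Second, we have
\[
Q_{\w{ALLD}}(x)=R(B,B,D)(1-x)^2+(u-j)x(1-x)-dx^2 .
\]
If $R(B,B,D)>0$ or $u>j$, a population of defectors has $0<h<1$ and $\Delta v=0$.
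ALLD is then absorbing by Lemma~\ref{lem:moves}(e), which contradicts emergence.
Hence $R(B,B,D)=0$ and $u\le j$.
For every rule we can now write
\begin{equation}\label{eq:Q}
Q_S(x)=e_S(1-x)^2+(a_S-j_S)x(1-x)-d_Sx^2 .
\end{equation}
The coefficients $d_S$, $j_S$, $a_S$, $e_S$ belong to the four contexts in their usual order.
They equal $0$, $s$, $a$, $e$ where $S$ cooperates, and $d$, $j$, $u$, $0$ where it defects.

Third, we claim that $s>\max\{a,u\}$.
If $s\le u$ and $u>0$, then CCDD is reachable from $S^*$ by Lemma~\ref{lem:moves}(c).
If $s\le a$ and $a+e>0$, then so is ALLC.
The only remaining way for the claim to fail is $s=a=u=e=0$, and then no rule is loyal.

Fourth, loyalty requires $a_{S^*}\ge j_{S^*}$.
By the third step, $S^*(G,B)=D$ and $a_{S^*}\ge j$.
If $j=0$, then $u=0$, and loyalty requires $a+e>0$.
Now let $j>0$.
If $u=j$ or $a=j$, then CDDD or DISC, respectively, has $f(x)\equiv x$.
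That rule is reachable from $S^*$, but it has $h=1/2$ and is not self-cooperative.
Hence $u<j<a$.

Fifth, consider the quantities
\[
K_1=bd-ca,\qquad K_2=b(a-u)-ca .
\]
If $a=0$, then $K_1>0$.
If $a>0$, then DISC is loyal and reachable from $S^*$.
Appendix~\ref{app:pairs} shows that $\w{DISC}\to\w{DDCD}$ is free if $K_1\le0$, and that $\w{DISC}\to\w{CDDD}$ is free if $j>0$ and $K_2\le0$.
Neither of these two rules is self-cooperative, so both cases are excluded.

These necessary conditions are also sufficient, as we prove in Appendix~\ref{app:suff}.
The same appendix settles when a ratchet is global.

\begin{theorem}\label{thm:ratchet}
Let $b>c>0$.
A stochastic third-order assessment rule is a ratchet if and only if, possibly after exchanging the labels $G$ and $B$,
\begin{equation}\label{eq:base}
R(G,G,C)=1,\qquad R(B,B,D)=0,\qquad bd>ca,
\end{equation}
and one of the following two conditions holds:
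\begin{align}
&u<j<a<s\quad\text{and}\quad b(a-u)>ca,\label{eq:famA}\\
&u=j=0,\quad a<s\quad\text{and}\quad a+e>0.\label{eq:famB}
\end{align}
In that case, the loyal rules are reachable from ALLD, and no other rule is reachable from them.
The ratchet is global if and only if neither DDCD nor CDDC is absorbing.
In particular, it is global if $d\ge a-u$ and $ej=0$.
\end{theorem}

The inequalities in Eq.~\eqref{eq:famA} are three epidemic thresholds.
Because $u<j$, good reputations die out among defectors, so that discriminating costs nothing there.
Because $j<a$, good reputations spread among discriminators.
Because $a<s$, bad reputations spread among unconditional cooperators.
To see the last point, consider a mixture of DISC with a share $y$ of ALLC.
Near $x=1$,
\[
1-\bar f(x)=\frac{(1-y)j+ys}{a}\,(1-x)+O\big((1-x)^2\big).
\]
ALLC thus drifts neutrally until $y=(a-j)/(s-j)$.
Beyond that point a positive fraction of the population is bad, however rare errors are, and selection pushes ALLC back.

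\begin{corollary}\label{cor:times}
Let $R$ be a global ratchet, and let $\mu_e=\epsilon=0$.
There is $\kappa>0$ with the following property.
For each $\eta\in(0,\kappa)$, each sufficiently small $\mu$, and all $N$ sufficiently large given $\mu$, the rare-mutation chain
\begin{enumerate}
\item[(i)] reaches a loyal rule from any rule within $\exp(\eta N)$ mutations on average;
\item[(ii)] leaves the loyal rules with probability at most $\exp(-\kappa N)$ per mutation;
\item[(iii)] gives the loyal rules a stationary probability of at least $1-\exp(-(\kappa-\eta)N)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\kappa$ be half the smallest limiting barrier from a loyal to a non-loyal rule.
This gives (ii).
For small $\mu$ and large $N$, each free substitution has probability at least $\exp(-\eta N/16)$ per mutation.
At most fifteen are needed, which gives (i).
The stationary probability of the non-loyal rules is at most the probability of leaving the loyal rules times the largest mean return time.
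This gives (iii).
\end{proof}

The proofs use only the signs of payoff differences.
They apply to any positive, continuous and strictly increasing $F$.
In particular, $F(\pi)=\exp(\beta\pi)$ covers the pairwise comparison process with any selection strength $\beta>0$.

\subsection{Unbeatable norms with perception and implementation errors}\label{sec:noise}

We now fix $\mu_e\in(0,1)$ and $\epsilon\in[0,1)$, and return to positive $\mu$.
We first ask when DISC can be an ESS at all.
In its homogeneous population, $\Delta v=b/(U+W)$ and $U+W=U/h\ge\Rt(B,G,C)$.
By Eq.~\eqref{eq:effective}, $\Rt(B,G,D)\ge(\epsilon/\alpha)\Rt(B,G,C)$.
So for any assessment rule, Eq.~\eqref{eq:ess} in the context $(B,G)$ requires
\begin{equation}\label{eq:threshold}
\frac bc>\frac{\alpha}{\alpha-\epsilon}=1+\frac{\epsilon}{(1-\mu_e)(1-\epsilon)} .
\end{equation}

Conversely, assume Eq.~\eqref{eq:threshold}.
Then we can choose $j$ such that
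\begin{equation}\label{eq:j}
\max\Big\{\frac{\epsilon b}{b-c},\ \alpha-\frac cb\Big\}<j<\alpha .
\end{equation}
Consider the last rule of Table~\ref{tab:norms}, which we call \emph{Wary Staying}.
It differs from Staying in one respect.
A good donor who meets a bad recipient becomes bad with probability $j$, whatever the action.

Take any composition of the population.
Write $h_\circ=h_{\w{DISC}}$ and $\Gamma=h+j(1-h)$.
Assessment errors change each probability by at most $\mu$.
Stationarity of $h$ and of $h_\circ$ therefore gives
\begin{equation}\label{eq:flow}
\big|h[\epsilon+(\alpha-\epsilon)r_G-\Gamma]\big|\le\mu,\qquad |\alpha h-\Gamma h_\circ|\le\mu .
\end{equation}
It follows that $\Gamma(h_\circ-h)\ge h(\alpha-\epsilon)(1-r_G)-2\mu$.
We multiply by $r_G$ and use the first inequality again, obtaining
\[
\Gamma r_G(h_\circ-h)\ge h(1-r_G)(\Gamma-\epsilon)-3\mu .
\]
On the other hand, $\alpha-\Gamma\le(\alpha-j)(1-h)$ and $h\le\Gamma$.
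So Eq.~\eqref{eq:flow} also gives
\[
h_\circ-h\le(\alpha-j)(1-h)+\mu/\Gamma .
\]
The average payoff is $\bar\pi=(b-c)[hr_G+(1-h)r_B]$.
Using these two bounds and $\Gamma\ge j$, we find
\begin{align*}
\pi_{\w{DISC}}-\bar\pi&=b(r_G-r_B)(h_\circ-h)-ch(1-r_G)+c(1-h)r_B\\
&\ge\Big(b-c-\frac{b\epsilon}{j}\Big)h(1-r_G)+\big[c-b(\alpha-j)\big](1-h)r_B-\frac{4b\mu}{j}.
\end{align*}
Both coefficients are positive by Eq.~\eqref{eq:j}, and we denote the smaller one by $\kappa_0$.
The quantity $\sigma=h(1-r_G)+(1-h)r_B$ is the fraction of all decisions that differ from what DISC prescribes.
This proves parts (a) and (b) of the next theorem.
Part (c) is proved in Appendix~\ref{app:moran}.

\begin{theorem}\label{thm:noise}
Fix $b>c>0$, $\mu_e\in(0,1)$ and $\epsilon\in[0,1)$.
\begin{enumerate}
\item[(a)] If Eq.~\eqref{eq:threshold} fails, DISC is not an ESS under any third-order assessment rule, for any $\mu\in(0,1/2)$.
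\item[(b)] If Eq.~\eqref{eq:threshold} holds, consider Wary Staying with $j$ as in Eq.~\eqref{eq:j}.
For every $\mu\in(0,1/2)$ and every mixture of the sixteen action rules,
\begin{equation}\label{eq:unbeatable}
\pi_{\w{DISC}}-\bar\pi\ \ge\ \kappa_0\,\sigma-4b\mu/j .
\end{equation}
\item[(c)] In the setting of (b), for each $\lambda\in(0,1)$ there are $\eta,\gamma,K>0$ such that the following holds for all $\mu,\nu\in(0,\eta)$ and all $N$.
In the stationary Moran process, the share of DISC exceeds $1-\lambda$ with probability at least $1-K\exp(-\gamma N)$.
\end{enumerate}
\end{theorem}

Up to the term in $\mu$, DISC is thus unbeatable in the sense of Hamilton~\cite{hamilton1967}.
No mixture of mutants does better on average, at any frequency.
In part (c), the bound on $\nu$ does not depend on $N$, so many mutants may be present at once.

In a population of discriminators, the fraction of good players tends to
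\[
\frac{\alpha-j}{1-j}=1-\frac{\mu_e(1-\epsilon)}{1-j}
\]
as $\mu\to0$.
This is also the rate of intended cooperation.
It is always positive, although it is small near the threshold~\eqref{eq:threshold}.
For fixed $j\in(1-c/b,1)$, it tends to one as $\mu_e$ and $\epsilon$ vanish.

\section{Special cases}\label{sec:special}

Throughout this section, $\mu_e=\epsilon=0$.

\subsection{The leading eight}

All leading eight have $a=1$ and $j=0$, so none of them is a ratchet.
By Lemma~\ref{lem:moves}(b,c), their prescribed action rule is freely replaced by ALLC, and then by ALLD.
No second-order assessment rule is a ratchet either, because such a rule would need $a=R(G,G,C)=1$.

The norms L3--L6 also have $R(B,B,D)=1$, which makes ALLD absorbing.
Balancing the stationary flows into and out of ALLD shows that ALLC has exponentially small weight.
Balancing the flows at ALLC shows the same for DISC.
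Thus, for every $b>c$ and every sufficiently small $\mu$, the weight of DISC in the rare-mutation chain tends to zero as $N\to\infty$.
This holds in particular for Simple Standing and Stern Judging.

Glynatsi et al.\ observed that these two norms have the same ESS condition, and they suggested that L6 owes its advantage to larger payoff differences~\cite{glynatsi2025}.
We can quantify this for the barrier against ALLC.
Under L3, both DISC and ALLC are good with probability $1-\mu$, and the payoff difference is $c\mu$ for all $y$.
Under L6, DISC is bad with probability $\mu$, and ALLC with probability $\mu+(1-2\mu)(1-h)$.
Hence
\[
1-h=\frac{\mu}{1-(1-2\mu)y},\qquad
\pi_{\w{DISC}}-\pi_{\w{ALLC}}=[c+b(1-2\mu)(1-y)]\,(1-h).
\]
By Eq.~\eqref{eq:barrier}, the barrier is of order $\mu$ for L3 and of order $\mu\log(1/\mu)$ for L6.
Stern Judging lies exactly on the epidemic threshold $a=s$.
It gains a logarithm there, but its barrier still vanishes.

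\subsection{Slow forgiveness}

Take Judging, and let an apology succeed only with probability $a\in(0,1)$.
This rule, \emph{Slow Judging}, has $d=s=1$ and $u=j=e=0$.
By Theorem~\ref{thm:ratchet}, it is a global ratchet for every $b>c$.
The same is true if Consistent Standing is modified in this way.
The value of $a$ need not be tuned to the game.
A single assessment rule thus makes full cooperation the long-run outcome, in the sense of Corollary~\ref{cor:times}, in all donation games.

\subsection{The only deterministic ratchet}

If all entries of $R$ are zero or one, Eq.~\eqref{eq:famA} cannot hold.
Equations~\eqref{eq:base} and~\eqref{eq:famB} then force $a=u=j=0$ and $d=s=e=1$.
Up to exchanging the labels, exactly one of the 256 deterministic assessment rules is a ratchet, and it is global for every $b>c$.
Under this rule, bad players are forgiven only for helping other bad players.

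Its loyal rules are CDDC and CDCC.
In their homogeneous populations, $U=\mu+(1-2\mu)(1-h)$ and $W=\mu$, so that $1-h\sim\sqrt\mu$.
For CDDC we get $\Delta v=(b-c)(2h-1)/(U+W)\to\infty$.
By Eq.~\eqref{eq:ess}, this rule is an ESS for small $\mu$.
It does not appear among the self-cooperative ESS listed in Ref.~\cite{glynatsi2025}.
That list imposes the strict inequality $a_S>j_S$, whereas here $a_S=j_S=0$.

\section*{Discussion}

The leading eight embody four principles: maintain cooperation, identify defectors, justify punishment, and forgive after an apology~\cite{ohtsuki2006}.
These principles protect cooperation against rare mutants.
Theorem~\ref{thm:ratchet} shows that emergence and persistence ask for two more.
Defectors must not be able to keep good reputations alive among themselves.
And apologies must succeed less often than help for the bad is condemned.

The second principle cannot be seen in an ESS analysis, because it takes effect only when unconditional cooperators are already common.
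It makes bad reputations contagious among them and leaves discriminators unharmed.
Contagion has been used before to deter a single defector~\cite{kandori1992}.
Here it limits neutral drift.
Implementation errors are known to act against unconditional cooperators as well~\cite{panchanathan2003,sasaki2017}.
Theorem~\ref{thm:noise} builds on that effect, and the additional parameter $j$ extends the protection to all mixtures of action rules.

Our negative result on Stern Judging does not contradict its success in simulations~\cite{santos2016,santos2018}.
Those use fixed error rates and moderate population sizes.
Our result concerns small errors and populations that are large in comparison.

The analysis has limitations.
The characterization of ratchets has no exceptional cases, but it is restricted to rare mutations and vanishing errors.
Whether a ratchet is global is decided in closed form except in one parameter region, described at the end of Appendix~\ref{app:suff}.
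At fixed error rates we construct one family of successful norms and do not classify all of them.
Finally, reputations are binary and public, they equilibrate faster than behavior changes, and the assessment rule is fixed.
It remains open whether ratchets prevail when assessment rules compete, and whether they have counterparts under private assessment.

\appendix

\section{Rules that differ in one context}\label{app:pairs}

We work in the limit of Section~\ref{sec:limit}.
Assume $R(G,G,C)=1$, $R(B,B,D)=0$, $d>0$ and $u\le j<a$.
Consider a mixture of two rules that differ in a single context.
Suppose that $0<h<1$, and put $t=h/(1-h)$.
With $\delta$ evaluated in the disputed context, define
\[
\Phi=\frac{\delta\,\{b\rho-c[k_S(G)-k_S(B)]\}-c(U_S+W_S)}{1-h}.
\]
This number is the same for both rules, since switching the action changes the two terms of the numerator by opposite amounts.
It has the sign of $\delta\Delta v_S-c$.
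By Eq.~\eqref{eq:identity}, the cooperating rule is not behind if $\Phi\ge0$, and the defecting rule is not behind if $\Phi\le0$.

Table~\ref{tab:pairs} computes $\Phi$ for six pairs.
In each row, $n$ is the population share of the indicated players.
The balance $\sum_Sz_S(1-h_S)U_S=\sum_Sz_Sh_SW_S$ determines $n$, and $n$ determines $\rho$.
For example, the balance in row~1 reads $ah(1-h)=jh(1-h)+dhn$.
We use row~2 only if $u<j$, and rows~4--6 only if $u<j$ and $e>0$.

\begin{table}[ht]
\centering\small
\setlength{\tabcolsep}{4pt}
\begin{tabular}{clllll}
\toprule
& Pair & $n$ & Balance & $\rho$ & $\Phi$\\
\midrule
1& CDCD, DDCD & good DDCD & $dn=(a-j)(1-h)$ & $1-n$ & $K_1(1+t)-(b-c)(a-j)$\\
2& CDCD, CDDD & bad CDDD & $(a-u)n=(a-j)(1-h)$ & $1-n$ & $K_2(1+t)-(b-c)(a-j)$\\
3& DDCD, DDDD & bad DDCD & $(a-u)n=(dt+j-u)(1-h)$ & $n$ & $K_3t+(b-c)j-bu$\\
4& CDCC, CDDC & bad CDDC & $(a-u)n=(a-j+e/t)(1-h)$ & $h-n$ & $K_2t-be/t+\text{const}$\\
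5& CDDC, CDDD & bad CDDC & $en=(j-u)h$ & $h-n$ & $K_4t-cj$\\
6& CDDC, DDDC & good DDDC & $dn=(u-j+e/t)(1-h)$ & $2h-1-n$ & $K_3t-be/t+\text{const}$\\
\bottomrule
\end{tabular}
\caption{\textbf{Selection between rules that differ in one context.}
The cooperating rule is listed first.
Here $K_3=(b-c)d-cu$ and $K_4=(b-c)e-b(j-u)-cu$, and ``const'' does not depend on $t$.}
\label{tab:pairs}
\end{table}

Two further facts follow from Lemma~\ref{lem:limit}.
First, in each mixture $h$ lies between its values in the two homogeneous populations.
Second, if $0<y<1$ and $h\in\{0,1\}$, the two payoffs are equal.
Indeed, they could differ only if the disputed context were $(G,G)$ with $h=1$, or $(B,B)$ with $h=0$.
These cases are excluded by $d>0$ and $e>0$, respectively.

If $K_1\le0$, then $\Phi<0$ throughout row~1.
If $K_2\le0$, then $\Phi<0$ throughout row~2.
This gives the two free substitutions used in Section~\ref{sec:ratchet}.

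\section{Sufficiency in Theorem~\ref{thm:ratchet}}\label{app:suff}

Assume Eq.~\eqref{eq:base}, and either Eq.~\eqref{eq:famA} or Eq.~\eqref{eq:famB}.
Then $K_1>0$, and $K_2>0$ whenever $a>0$.
Also $K_3>0$.
This is clear if $u=0$, and otherwise it follows from $bK_3=(b-c)K_1+cK_2$.

By Eq.~\eqref{eq:Q}, the loyal rules are CDCD and CDCC if $j>0$.
If $j=0$, they are the rules that begin with CD and have $a_S+e_S>0$, and they satisfy $f_S\equiv1$.
The other rules that begin with CD then have $f_S\equiv1/2$.
In both cases CDCC is loyal, and all substitutions between loyal rules are free by Lemma~\ref{lem:moves}(c).

\paragraph{Persistence.}
Let the resident $S$ be loyal, and let the mutant $S'$ be non-loyal.
Then $d_{S'}>0$, or $a_{S'}<j_{S'}$, or $f_{S'}\equiv1/2$.
In each case, $f_{S'}(x)<x$ near $x=1$.
By Lemma~\ref{lem:limit}, $h$ is continuous in $y\in[0,1)$, equals one at $y=0$, and is less than one for $y$ near one.
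Since $f_S(x)>x$, an inequality $\bar f(x)<x$ remains true when $y$ increases.
Hence there is $y_0\in[0,1)$ such that $h=1$ for $y\le y_0$, $h<1$ for $y>y_0$, and $h\to1$ as $y\downarrow y_0$.

If $y_0>0$, then $S'(G,G)=C$, and the payoffs are equal on $(0,y_0]$.
It remains to show that the mutant is strictly behind just above $y_0$.
Put $g=1-h$, $g_S=1-f_S(h)$ and $g'=1-f_{S'}(h)$.
Then
\begin{equation}\label{eq:diff}
\pi_S-\pi_{S'}=b\rho\,(g'-g_S)-c\,(k_S-k_{S'}).
\end{equation}
For the resident, $g_S=0$ if $j=0$, and $g_S=(j/a)g+O(g^2)$ if $j>0$.
In both cases $k_S=1-g+O(g^2)$.
Let $g'_0$ be the limit of $g'$ as $h\to1$.

\emph{Case 1: $g'_0>0$.}
Since $g\ge yg'$, we have $y_0=0$ and $\rho\to1$.
The right-hand side of Eq.~\eqref{eq:diff} tends to
\[
bg'_0-c\,\big[1-(1-g'_0)\chi_{S'}(G,G)-g'_0\chi_{S'}(B,G)\big].
\]
If $S'(G,G)=C$, this is at least $(b-c)g'_0$.
Otherwise $g'_0=d/(d+a_{S'})$.
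The limit is then $K_1/(d+a)$ if $S'(B,G)=C$, and $K_3/(d+u)$ if $S'(B,G)=D$.
All three values are positive.

\emph{Case 2: $g'_0=0$.}
Then $S'(G,G)=C$.
Moreover $a_{S'}>0$, because otherwise $f_{S'}$ would be constant, hence equal to one, and $S'$ would be loyal.
Thus $g'=(j_{S'}/a_{S'})g+O(g^2)$, with $j_{S'}>a_{S'}$.

If $S'(G,B)=C$, then $\rho=1-y+O(g)$ and $k_{S'}\ge1-g'$.
Using $(1-y)(g'-g_S)=g'-g$, we obtain
\[
\pi_S-\pi_{S'}\ge(b-c)\Big(\frac{s}{a_{S'}}-1\Big)g+O(g^2).
\]
If $S'(G,B)=D$, then $S'(B,G)=D$ and $j>u>0$.
Now $\rho=1+O(g)$ and $k_S-k_{S'}=g'+O(g^2)$, so that
\[
\pi_S-\pi_{S'}=\frac{jK_2}{au}\,g+O(g^2).
\]
Both expressions are positive for small $g>0$.
Hence $S\to S'$ is not free.

\paragraph{Emergence.}
By Eq.~\eqref{eq:Q}, the null rules include ALLD and the four rules with $S(G,B)=C$ and $S(B,B)=D$.
They also include CDDD if $j>0$, and DDCD if $a=0$.
By Lemma~\ref{lem:moves}(d), CCDD is reachable from all of them.

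Consider a share $y$ of DISC among CCDD residents.
Then $\rho=y$, $k_{\w{DISC}}=h$ and $k_{\w{CCDD}}=h_{\w{CCDD}}$.
Equation~\eqref{eq:payoff} gives
\[
\pi_{\w{DISC}}-\pi_{\w{CCDD}}=(b-c)\,y\,(h_{\w{DISC}}-h_{\w{CCDD}}).
\]
This is nonnegative, because $a\ge u$ and $j\le s$.
So $\w{CCDD}\to\w{DISC}$ is free.
If $j>0$, we have reached a loyal rule.

If $j=0$, let $S$ be any non-loyal rule that begins with CD, and add a share $y$ of a loyal mutant.
Then $h=(1+y)/2$, and
\[
\rho=h+(1-h)[\chi_S(B,G)-\chi_S(B,B)]\ge2h-1>0 .
\]
Twice the mutant's advantage is $b\rho-c[h-k_S(B)]\ge(b-c)\rho$.
So this substitution is free as well.
We conclude that the loyal rules are reachable from ALLD, and that $R$ is a ratchet.

\paragraph{Other initial rules.}
Six rules have $S(B,B)=C$ and do not begin with CD.
For such a rule, let $S'$ have the same first two letters, followed by DD.
Both rules help bad recipients at least as often as good ones, so $\rho\le0$.
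Moreover, $h_{S'}\le h_S$ and $k_{S'}\le k_S$.
By Eq.~\eqref{eq:payoff}, $S\to S'$ is free, and $S'$ is null.

Only two rules remain: CDDC when $j>0$, and DDCD when $a>0$.

Consider CDDC with $j>0$.
If $e=0$, it is freely replaced by CDDD, by Lemma~\ref{lem:moves}(a).
If $e>0$, its homogeneous population has $t=t_1=e/(j-u)$ and
\[
\Delta v=\Delta_1=\frac{(b-c)(e-j+u)}{j(e+j-u)} .
\]
In Table~\ref{tab:pairs}, $t\ge t_1$ in row~4, and $t\le t_1$ in rows~5 and~6.
In rows~4 and~6, $\Phi$ increases with $t$.
In row~5, it is affine in $t$ and negative at $t=0$.
So CDDC is freely replaced by CDCC if $(a-u)\Delta_1\ge c$, by CDDD if $e\Delta_1\le c$, and by DDDC if $d\Delta_1\le c$.
Each of these three rules leads to the loyal rules.
The remaining case is
\begin{equation}\label{eq:trap1}
(a-u)\Delta_1<c<\min\{d,e\}\,\Delta_1 .
\end{equation}
Since $\delta(G,B)=j-s<0$, CDDC is then absorbing by Lemma~\ref{lem:moves}(e).

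If CDDC is not absorbing, all rules other than DDCD therefore lead to the loyal rules.
So does DDCD, unless it is absorbing.
Conversely, a ratchet cannot be global if it has an absorbing rule besides the closed set of loyal rules.
(If CDDC is itself loyal, it is not absorbing, since CDCC replaces it freely.)
This proves the criterion for global ratchets.

Finally, consider DDCD with $a>0$.
Its homogeneous population has $t=t_2=(a-j)/d$ and
\[
\Delta v=\Delta_2=\frac{bd+c(a-j)}{a(d+a-j)}>0 .
\]
We have $t\ge t_2$ in row~1 and $t\le t_2$ in row~3, and in both rows $\Phi$ increases with $t$.
So DDCD is freely replaced by DISC if $d\Delta_2\ge c$, and by ALLD if $(a-u)\Delta_2\le c$.
It can be absorbing only if
\begin{equation}\label{eq:trap2}
d\Delta_2<c<(a-u)\Delta_2 ,
\end{equation}
which is impossible for $d\ge a-u$.
This completes the proof of Theorem~\ref{thm:ratchet}. \qed

\medskip
If Eq.~\eqref{eq:trap2} holds and $e\Delta_2<c$, then DDCD is absorbing by Lemma~\ref{lem:moves}(e).
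If Eq.~\eqref{eq:trap2} holds and $e\Delta_2\ge c$, we have no closed formula.
In that region one has to evaluate the fifteen barriers~\eqref{eq:barrier} out of DDCD.

\section{The Moran process with recurrent mutation}\label{app:moran}

We prove Theorem~\ref{thm:noise}(c).
All constants below are independent of $\mu$, $\nu$ and $N$.
Let $z$ denote the share of DISC, put $z_1=(1+j/\alpha)/2<1$, and assume $\mu\le(\alpha-j)/16$.

\paragraph{Selection when DISC is common.}
Suppose that $z\ge z_1$.
For DISC, $U\ge(1-2\mu)\alpha h$ and $U+W\le\Gamma+2\mu$.
From $h\ge zh_\circ$ we get $\Gamma\ge\alpha z-4\mu$.
Hence
\[
h\ge\Gamma-j\ge(\alpha-j)/4 .
\]
Every rule has $W_S\ge\min\{1-\alpha,j\}/2$, which is positive because $\mu_e>0$.
So $h$, $1-h$ and all $1-h_S$ are bounded below by a positive constant.
A rule that agrees with DISC when bad has $U_S\ge\alpha h/2$, so its $h_S$ is bounded below too.
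Every rule other than DISC therefore deviates from DISC with a probability that is bounded below.
It follows that $\sigma$ is at least a positive constant times $1-z$.

For any composition with $0<z<1$, let $\psi$ be the fitness of DISC divided by the mean fitness of the other players.
The corresponding payoff difference is $(\pi_{\w{DISC}}-\bar\pi)/(1-z)$.
Fitness is affine in the payoff, and it is bounded away from zero and infinity.
By Eq.~\eqref{eq:unbeatable}, there are constants $\gamma_0>0$ and $L\ge1$ such that
\begin{equation}\label{eq:psi}
\psi\le L,\qquad
\log\psi\ge\gamma_0\,\mathbf 1\{z\ge z_1\}-L\min\Big\{1,\frac{\mu}{1-z}\Big\}.
\end{equation}

\paragraph{The stationary number of discriminators.}
The process is irreducible.
Let $P_i$ be the stationary probability that exactly $i$ players use DISC.
For $0<i<N$, let $\psi_i$ be the smallest value of $\psi$ among these compositions, and put
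\[
w_i=\frac{i\psi_i}{i\psi_i+N-i},\qquad w_0=0,\qquad w_N=1 .
\]
Let $m\in(0,1)$ be the probability that a mutant draws DISC.
Whatever the other players use, the next offspring uses DISC with probability at least $q_i=(1-\nu)w_i+\nu m$.

The number of discriminators changes by at most one in each step.
The stationary flows from $i$ to $i+1$ and back are therefore equal, which gives
\[
P_i\,(N-i)\,q_i\le P_{i+1}\,(i+1)(1-q_{i+1}).
\]
We multiply these inequalities for $i=n,\dots,N-1$ and use $P_N\le1$:
\[
\frac1{P_n}\ge\frac{(N-n)q_n}{N(1-q_N)}\prod_{i=n+1}^{N-1}\frac{(N-i)q_i}{i(1-q_i)} .
\]
The first factor is at least $m/N$, since $q_n\ge\nu m$ and $1-q_N\le\nu$.
For the other factors, we use $q_i\ge(1-\nu)w_i$, $1-q_i\le1-w_i+\nu$ and $1-w_i\ge(N-i)/(LN)$.
These bounds yield
\[
\frac{(N-i)q_i}{i(1-q_i)}\ge\frac{(1-\nu)\,\psi_i}{1+\nu LN/(N-i)} .
\]

We may assume that $\lambda\le1-z_1$.
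If $n\le(1-\lambda)N$, then at least $\lambda N-1$ indices in the product satisfy $i/N\ge z_1$.
We apply Eq.~\eqref{eq:psi} and bound the sums of decreasing functions of $x=(N-i)/N$ by integrals.
The result is
\[
\log P_n\le\log(N/m)-\gamma_0(\lambda N-1)+N\theta,
\]
where
\[
\theta=-\log(1-\nu)+\int_0^1\Big[L\min\{1,\mu/x\}+\log(1+L\nu/x)\Big]\mathrm{d}x .
\]
By dominated convergence, $\theta\to0$ as $\mu,\nu\to0$.
Choose $\eta\le(\alpha-j)/16$ such that $\theta\le\gamma_0\lambda/2$ for all $\mu,\nu<\eta$.
Then
\[
\sum_{n\le(1-\lambda)N}P_n\le\frac{N^2}{m}\exp\Big(\gamma_0-\frac{\gamma_0\lambda N}{2}\Big).
\]
This is at most $K\exp(-\gamma N)$, with $\gamma=\gamma_0\lambda/4$ and a suitable constant $K$. \qed

\end{document}
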